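# Asymptotically Optimal Exploration in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear bandits with finitely many contexts and actions, the optimal asymptotic regret of each instance is known exactly. No such result has been available for the linear quadratic regulator, the basic model in which contexts are continuous and respond to the learner's actions. There, the known upper and lower bounds differ by system-dependent factors. We close this gap. With $m$ inputs, standard Gaussian noise and unknown dynamics, the optimal expected regret over $n$ rounds is
$$\Big(2m\sqrt{\operatorname{tr}\big(P(\Sigma-I)P\big)}+o(1)\Big)\sqrt n ,$$
where $P$ solves the Riccati equation and $\Sigma$ is the stationary state covariance under optimal control. When the dynamics lie in a known affine space, the constant is the value of a convex allocation problem. When the optimal controller identifies the dynamics by itself, the optimal regret is logarithmic, and we determine that constant too. The lower bounds hold for every policy at almost every system. A single algorithm attains both constants. It uses the horizon but needs no stabilising controller.

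## 1 INTRODUCTION

The linear quadratic regulator (LQR) is the standard test case for learning with continuous states and actions. This paper determines its optimal asymptotic regret, including the leading constant, and gives an algorithm that attains it.

Exact constants of this kind go back to Lai and Robbins (1985) and Graves and Lai (1997). Building on Lattimore and Szepesvári (2017), Hao et al. (2020) found the constant for linear contextual bandits. Their algorithm tracks an optimal allocation and nearly stops exploring when the optimal actions reveal the parameter. Later work improved the finite-time guarantees (Tirinzoni et al., 2020; Kirschner et al., 2021). There are also versions for finite Markov decision processes and general model classes (Ok et al., 2018; Wagenmaker and Foster, 2023). These results concern logarithmic regret and rely on a positive gap. Hao et al. ask what happens with continuous contexts, and they observe that their model is a Markov decision process whose actions do not affect the state. We let contexts be both continuous and controlled, and take the costs to be quadratic.

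For the LQR, regret $\tilde O(\sqrt n)$ was obtained by Abbasi-Yadkori and Szepesvári (2011), and then with efficient algorithms (Cohen et al., 2019; Mania et al., 2019). Knowing one of the two system matrices can make the regret polylogarithmic (Cassel et al., 2020), and even logarithmic (Jedra and Proutiere, 2022). An exact logarithmic constant is classical for minimum-variance regulation, where inputs are free (Lai, 1986; Lai and Wei, 1987).

Three papers are closest to this one. Simchowitz and Foster (2020) show that the optimal order is $m\sqrt{dn}$ in state dimension $d$, up to logarithms and polynomial factors in system quantities. Ziemann and Sandberg (2022) prove local minimax lower bounds for structured systems, without a matching constant. Wang and Janson (2021) compute the exact regret of one algorithm, whose exploration cost is of larger order than $\sqrt n$.

Our formula is assembled from known ingredients. The directions that are invisible under optimal control appear in Polderman (1986) and in the first two papers above. Weighting the inverse information by a task Hessian is the design criterion of Wagenmaker et al. (2021). Colin et al. (2022) find that early probing can be optimal in an approximate model of the regret, and a recent preprint (arXiv:2612.11287) derives sharp constants for a related probing problem. To our knowledge, no earlier work identifies the best constant over all LQR policies.

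The main obstacle is the lower bound. A deviation from the optimal input is a mistake, but it is also an experiment, so a clever policy might pay for both at once. We show that it cannot. When deviations are measured from the controller that looks best *after the last round*, the price of information and the price of estimation error separate and add.

Section 2 fixes the model and Section 3 states the lower bounds. Section 4 gives the algorithm and the matching upper bounds. Section 5 works out examples and Section 6 lists open questions. Complete proofs are in the supplement.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|x\|_A^2=x^\top Ax$. Quadratic forms on a Euclidean space are identified with symmetric operators. For forms $H,J$ and a subspace $\mathcal U$, the quantity $\operatorname{tr}_{\mathcal U}(HJ^{-1})$ is computed after restricting both forms to $\mathcal U$.

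## 2 PROBLEM SETTING

In round $t$ the learner sees a state $x_t\in\mathbb R^d$, chooses an input $u_t\in\mathbb R^m$ and pays $\|x_t\|_Q^2+\|u_t\|_R^2$. The matrices $Q,R\succ0$ are known. Starting from $x_1=0$, the state evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t=\theta z_t+w_t,\qquad \theta=[A\ \ B],\quad z_t=\begin{pmatrix}x_t\\u_t\end{pmatrix},$$
where the $w_t$ are independent $\mathcal N(0,I)$ vectors. Any known positive definite noise covariance reduces to this case by a change of coordinates.

The learner knows an affine space $\mathcal M$ containing $\theta$, with direction space $\mathcal L\ne\{0\}$. The problem is *unstructured* if $\mathcal M=\mathbb R^{d\times(d+m)}$. Let $\Theta$ be the relatively open set of stabilisable systems in $\mathcal M$. "Almost every" refers to Lebesgue measure on $\mathcal M$.

For $\theta\in\Theta$, standard Riccati theory gives a unique $P\succ0$ such that
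$$P=Q+K^\top RK+F^\top PF,\qquad \Psi=R+B^\top PB,\quad K=-\Psi^{-1}B^\top PA,\quad F=A+BK. \tag{1}$$
The matrix $F$ is stable. The controller $u=Kx$ is optimal, with average cost $\operatorname{tr}P$ and stationary covariance $\Sigma=I+F\Sigma F^\top$. By the implicit function theorem, these matrices are real-analytic in $\theta$. We add a subscript $\theta$ when needed.

A policy $\pi$ may randomise and may depend on the horizon $n$. Its regret is
$$\mathcal R_\theta^\pi(n)=\mathbb E\Big[\sum_{t=1}^n\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)\Big]-n\operatorname{tr}P .$$
Completing the square gives
$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_\Psi^2 . \tag{2}$$
Accordingly, we call $\Delta_t=\|u_t-Kx_t\|_\Psi^2$ the *gap* in round $t$, and put $\Delta_{1:n}=\sum_{t\le n}\Delta_t$.

## 3 ASYMPTOTIC LOWER BOUND

A perturbation $D=[D_A\ \ D_B]\in\mathcal L$ changes the closed loop under the gain $K$ by
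$$T_\theta(D)=D_A+D_BK .$$

**Definition 1.** The *blind subspace* is $\mathcal U_\theta=\{D\in\mathcal L:T_\theta(D)=0\}$. A system $\theta\in\Theta$ is *regular* if $\dim\mathcal U_{\theta'}$ is constant for $\theta'$ near $\theta$. It is *identifiable* if $\mathcal U_\theta=\{0\}$.

Identifiable systems are regular, since injectivity is an open condition. Let $K'(D)$ be the derivative of $\theta\mapsto K_\theta$ in direction $D$. For an $m\times m$ matrix $S\succ0$, define two forms on $\mathcal L$:
$$H_\theta(D)=\operatorname{tr}\big(\Psi K'(D)\Sigma K'(D)^\top\big),\qquad J_S(D)=\operatorname{tr}(D_BSD_B^\top).$$
The form $J_S$ is positive definite on $\mathcal U_\theta$, where $D_B$ determines $D$. Our constant is the value of the convex problem
$$\kappa(\theta)=\inf_{S\succ0}\Phi_\theta(S),\qquad \Phi_\theta(S)=\operatorname{tr}(\Psi S)+\operatorname{tr}_{\mathcal U_\theta}\big(H_\theta J_S^{-1}\big). \tag{3}$$

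**Lemma 1.** (a) Let $\Lambda=P(\Sigma-I)P$. Then $H_\theta(D)=\operatorname{tr}(\Psi^{-1}D_B^\top\Lambda D_B)$ for $D\in\mathcal U_\theta$.

(b) The regular systems form an open subset of $\Theta$ of full measure, and $\kappa$ is continuous on it.

**Theorem 1 (Asymptotic Lower Bound).** Let $\pi$ be any policy.

(a) For almost every $\theta\in\Theta$,
$$\limsup_{n\to\infty}\frac{\mathcal R_\theta^\pi(n)}{\sqrt n}\ge\kappa(\theta).$$

(b) For every regular $\theta_0$ and every sequence $r_n\to\infty$,
$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta:\ \|\theta-\theta_0\|\le r_nn^{-1/4}}\frac{\mathcal R_\theta^\pi(n)}{\sqrt n}\ge\kappa(\theta_0).$$

**Remark 1.** The matrix $\sqrt n\,S$ plays the role of an allocation. It is the total covariance of the probing signal added to the input. The first term of (3) prices this signal. The second prices the error that remains in the blind directions.

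**Remark 2.** We impose no consistency condition on $\pi$. An exceptional set in (a) is then unavoidable, because the fixed controller $K_\theta$ has nonpositive regret at $\theta$.

**Example 1 (Unstructured systems).** Here $\mathcal U_\theta=\{[-EK\ \ E]:E\in\mathbb R^{d\times m}\}$, so every stabilisable system is regular. In the coordinates $E$, the two forms are $\Lambda\otimes\Psi^{-1}$ and $I\otimes S$. If $s_1,\dots,s_m$ are the eigenvalues of $\Psi S$, then $\Phi_\theta(S)=\sum_i(s_i+\operatorname{tr}\Lambda/s_i)$. Hence
$$\kappa(\theta)=2m\sqrt{\operatorname{tr}\big(P(\Sigma-I)P\big)}=2m\,\|PF\Sigma^{1/2}\| . \tag{4}$$
Since $F=(I+BR^{-1}B^\top P)^{-1}A$, the constant is positive exactly when $A\ne0$. The optimal allocation is then $S^*=\sqrt{\operatorname{tr}\Lambda}\;\Psi^{-1}$.

### 3.1 Logarithmic regret

Identifiability is the counterpart of the condition in Hao et al. (2020) that the optimal actions span the parameter space. Under it, $\kappa(\theta)=0$, and the information per round of optimal control,
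$$\mathcal I_\theta(D)=\operatorname{tr}\big(T_\theta(D)\Sigma T_\theta(D)^\top\big),$$
is positive definite on $\mathcal L$. Because the inputs are continuous, small estimation errors still cost something. Their total is governed by
$$\gamma(\theta)=\operatorname{tr}_{\mathcal L}\big(H_\theta\mathcal I_\theta^{-1}\big).$$

**Theorem 2.** For any policy $\pi$ and almost every identifiable $\theta$,
$$\limsup_{n\to\infty}\frac{\mathcal R_\theta^\pi(n)}{\log n}\ge\gamma(\theta).$$

## 4 OPTIMAL PROBE MATCHING

The algorithm first forms a rough estimate of $\theta$. If this estimate has no blind directions, it continues greedily. Otherwise it solves (3), probes once and commits.

### 4.1 Algorithm

Let $\zeta_1,\zeta_2,\dots$ be independent $\mathcal N(0,I_m)$ vectors. Let $\hat\theta_t$ minimise $\sum_{r<t}\|x_{r+1}-\theta'z_r\|^2$ over $\theta'\in\mathcal M$. Its design form on $\mathcal L$ is $G_t(D)=\sum_{r<t}\|Dz_r\|^2$. We set $K_{\theta'}=0$ when $\theta'\notin\Theta$.

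**Stabiliser.** We search through a dense list of gains, an idea from switching control (Mårtensson, 1985; Fu and Barmish, 1986). Fix a dense sequence $K^1,K^2,\dots$ in $\mathbb R^{m\times d}$ with $\|K^j\|\le j$. A *run* is a maximal stretch of consecutive rounds in which the stabiliser is used. Each run starts at level $1$.

At level $k$ the stabiliser plays $u_t=K^jx_t+\zeta_t$, where $2^{j-1}$ is the largest power of two dividing $k$. If level $k$ began in round $s$, then level $k+1$ begins in the first round $t>s$ with
$$\|x_t\|>k\,e^{-(t-s)/k}\|x_s\|+k! . \tag{5}$$

**Guard.** To *play $(\hat K,\Xi)$* in a block of rounds means to use $u_t=\hat Kx_t+\Xi^{1/2}\zeta_t$ as long as this gives $\|z_t\|\le t$. In the first round where it would not, the guard *fires*. The stabiliser is then used from that round to the end of the block.

**Base policy.** Blocks start at the perfect squares. The block starting in round $s$ is *greedy* if $\lambda_{\min}(G_s)\ge\sqrt s$, and the policy then plays $(K_{\hat\theta_s},0)$. Otherwise the block is *forced*, and the stabiliser is used throughout. Testing the design in this way follows Hao et al. (2020) and Jedra and Proutiere (2022).

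> **Algorithm 1: Optimal Probe Matching**
>
> Let $n_1$ be the least perfect square with $n_1\ge n^{2/5}$. Let $n_2=\lceil n^{3/5}\rceil$ and $\delta=n^{-1/20}$.
>
> 1. Follow the base policy in rounds $t<n_1$, and set $\tilde\theta=\hat\theta_{n_1}$.
> 2. If $\tilde\theta\notin\Theta$ or $\mathcal U_{\tilde\theta}=\{0\}$, follow the base policy to the end.
> 3. Otherwise choose $\tilde S\succeq\delta I$ with $\Phi_{\tilde\theta}(\tilde S)\le\kappa(\tilde\theta)+2\delta\operatorname{tr}\Psi_{\tilde\theta}$. Play $(K_{\tilde\theta},\sqrt n\,\tilde S/n_2)$ for $n_2$ rounds.
> 4. Compute the least squares estimate $\bar\theta\in\mathcal M$ from those $n_2$ transitions alone. Play $(K_{\bar\theta},0)$ in the remaining rounds.

A suitable $\tilde S$ is obtained by adding $\delta I$ to a near-minimiser of (3), since
$$\Phi_\theta(S+\delta I)\le\Phi_\theta(S)+\delta\operatorname{tr}\Psi. \tag{6}$$

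**Remark 3.** If a stabilising gain $K^0$ is known, the stabiliser can simply play $K^0x_t+\zeta_t$. The analysis is unchanged.

### 4.2 Asymptotic Upper Bound

**Theorem 3.** Let $\pi$ be Algorithm 1.

(a) For every regular $\theta$, we have $\mathcal R_\theta^\pi(n)\le(\kappa(\theta)+o(1))\sqrt n$.

(b) For every identifiable $\theta$, we have $\mathcal R_\theta^\pi(n)\le\gamma(\theta)\log n+O(1)$.

Both bounds hold locally uniformly in $\theta$. In the unstructured case, the remainder in (a) is $\tilde O(n^{9/20})$.

Theorems 1 and 2 are therefore sharp. In particular, (4) is the exact local minimax constant at every stabilisable unstructured system.

### 4.3 Proof Sketch

The guard and the stabiliser keep the state polynomially bounded in time and noise size. Very unlikely events therefore contribute negligibly to the regret.

**Identifiable systems.** Greedy and forced blocks both provide information in every direction, so forced blocks die out. Then $G_t\approx t\,\mathcal I_\theta$, and the expected gap in round $t$ is about $\gamma(\theta)/t$.

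**Other regular systems.** The first step costs $\tilde O(n^{2/5})$, and probing costs about $\sqrt n\operatorname{tr}(\Psi\tilde S)$. The probing block is much longer than $\sqrt n$, so it leaves significant error only in the blind directions. There the error covariance is about $J_{\tilde S}^{-1}/\sqrt n$. Committing therefore costs $\sqrt n$ times the second term of (3).

## 5 EXAMPLES

### 5.1 A Scalar System

Take $A=B=Q=R=1$ and let $\varphi=(1+\sqrt5)/2$. Then $P=\varphi$, $F=\varphi^{-2}$ and $\Lambda=1/\sqrt5$. When both coefficients are unknown, $\kappa=2\cdot5^{-1/4}$. When $B$ is known, the system is identifiable, and formula (15) below gives $\gamma=9/5$.

### 5.2 Known Input or State Matrix

In any dimension, knowing $B$ makes every system identifiable. If $A$ is known and $B$ is unrestricted, a system is identifiable exactly when $K$ has full row rank. Theorems 2 and 3 thus supply the optimal constants for the two logarithmic regimes of Cassel et al. (2020).

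### 5.3 A Bandit with Continuous Contexts

Let contexts $c_t\sim\mathcal N(0,I)$ be independent. The action $u_t$ produces a response $y_{t+1}=A_1c_t+B_1u_t+w_t'$ with standard Gaussian noise, and it costs $\|y_{t+1}\|^2+\|u_t\|_R^2$. Both $A_1$ and $B_1$ are unknown.

This is a structured LQR with state $(c_t,y_t)$ and $Q=I$. With $F_1=(I+B_1R^{-1}B_1^\top)^{-1}A_1$, one finds $\Lambda=\operatorname{diag}(0,F_1F_1^\top)$. The calculation of Example 1 gives $\kappa=2m\|F_1\|$. So even Gaussian contexts need not provide free exploration.

### 5.4 Isotropic Probing

In the unstructured case, restricting (3) to multiples of the identity multiplies its value by $\sqrt{\operatorname{tr}\Psi\,\operatorname{tr}\Psi^{-1}}/m$. For $m\ge2$ this factor can be arbitrarily large.

## 6 DISCUSSION

We determined the optimal regret constant of the LQR under any affine structure, on both the square-root and the logarithmic scale. Several questions remain.

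Algorithm 1 uses the horizon, and we do not know the best square-root constant for policies that do not. At regular systems that are not identifiable but have $\kappa=0$, we prove only that the regret is $o(\sqrt n)$. Our lower-order terms are not optimised, and they can be very large when no stabilising gain is known. Finally, the lower bound uses Gaussian posteriors, so other noise laws and partial observation need further work.

---

# Supplement

Section A proves the theorems, Section B proves the lemmas they use, and Section C collects supporting probabilistic facts.

**Localisation.** Fix $\theta_0\in\Theta$ and closed balls $\Theta_0\subset\Theta_1\subset\Theta$ centred at it, the second with twice the radius of the first. The matrix $P_{\theta_0}$ is a strict Lyapunov matrix for every matrix near $F_{\theta_0}$. So for small enough balls there are $\rho<1$ and an open set of gains, containing $\{K_{\theta'}:\theta'\in\Theta_1\}$, such that every gain $\hat K$ in this set satisfies
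$$\|(A+B\hat K)^i\|\le C\rho^i\qquad\text{for all } i\ge0,\ [A\ \ B]\in\Theta_1. \tag{7}$$
If $\theta_0$ is regular, we also require $\dim\mathcal U_\theta$ to be constant on $\Theta_1$. Constants $c,C>0$ may change from line to line, and they are uniform over $\theta\in\Theta_0$.

## A Proofs of Asymptotic Lower and Upper Bounds

We first reduce regret to gaps.

**Lemma 2.** If $\mathcal R_\theta^\pi(n)<\infty$, then $\mathcal R_\theta^\pi(n)\le\mathbb E\Delta_{1:n}$. Moreover, for $N=n-\lceil\sqrt n\rceil$,
$$\mathbb E\Delta_{1:N}\le(1+o(1))\big(\mathcal R_\theta^\pi(n)+C\big),$$
uniformly over policies and over $\theta$ in any compact subset of $\Theta$.

### A.1 A Local Bayesian Bound

As in local minimax theory (Hájek, 1972), we use a shrinking Gaussian prior. Fix $\lambda>0$ and $\beta\in[0,1)$. Let $N\to\infty$ along any sequence, with an arbitrary policy for each term. Draw
$$\theta=\theta_0+hV,\qquad V\sim\mathcal N(0,\lambda^{-1}I)\ \text{on }\mathcal L,$$
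where $h=h_N$ is specified below. The interaction is well defined for every $\theta\in\mathcal M$. Gaps will be counted only when $\theta$ is close to $\theta_0$.

**Lemma 3.** Let $\mathcal G\subset\{\|V\|\le\log N\}$ be events determined by $V$, with $\mathbb P(\mathcal G)\to1$ and $\mathbb E[\Delta_{1:N}\mathbb 1_{\mathcal G}]=o(N)$. Put
$$L=\liminf\frac1{Nh^2}\,\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{\beta N<t\le N}\Delta_t\Big].$$

(a) If $h=N^{-1/4}$, $\beta=0$ and $\theta_0$ is regular, then $L\ge\kappa(\theta_0)-C\lambda$, with $C$ independent of $\lambda$.

(b) If $h=N^{-1/2}$, then $L\ge(1-\beta)\operatorname{tr}_{\mathcal L}\big(H_{\theta_0}(\mathcal I_{\theta_0}+\lambda I)^{-1}\big)$.

*Proof.* A subscript $0$ denotes evaluation at $\theta_0$, and $K'$ is the derivative at $\theta_0$.

**Step One: the states are typical.** On $\mathcal G$ we have $\Delta_{1:N}/N\to0$ in probability. Apply Lemma 7(b), conditionally on $\theta$, at times $N$ and $\lfloor\beta N\rfloor$. This gives, in probability,
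$$X:=\frac1N\sum_{\beta N<t\le N}x_tx_t^\top\to(1-\beta)\Sigma_0,\qquad \frac1NG_{N+1}\to\mathcal I_{\theta_0}. \tag{8}$$
In particular, the event $\mathcal H=\{\operatorname{tr}X\le\operatorname{tr}\Sigma_0+1\}$ has probability tending to one.

**Step Two: linearisation.** Define
$$g(D)=\frac1{Nh^2}\sum_{\beta N<t\le N}\|u_t-K_{\theta_0+hD}\,x_t\|^2_{\Psi_{\theta_0+hD}}\qquad(\|D\|\le\log N),$$
$$q(D)=\frac1{Nh^2}\sum_{\beta N<t\le N}\|u_t-(K_0+hK'(D))x_t\|^2_{\Psi_0}\qquad(D\in\mathcal L).$$
Thus $L=\liminf\mathbb E[g(V)\mathbb 1_{\mathcal G}]$.

For $\|D\|\le\log N$, the two gains differ by at most $Ch^2\log^2N$. On $\mathcal H$, exchanging them changes the square root of the normalised sum by at most $Ch\log^2N$, which tends to zero. The two weight matrices agree up to a factor $1+o(1)$. Hence, on $\mathcal H$ and for $\|D\|\le\log N$,
$$q(D)\le(1+o(1))g(D)+o(1),\qquad g(D)\le(1+o(1))q(D)+o(1), \tag{9}$$
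where the $o(1)$ terms are deterministic. It follows that $L\ge\liminf\mathbb E[q(V)\mathbb 1_{\mathcal G\cap\mathcal H}]$.

**Step Three: the two costs separate.** Let $\mathcal F=\sigma(z_1,\dots,z_N,x_{N+1})$. As a function of $\theta$, the likelihood is proportional to $\exp(-\frac12\sum_{t\le N}\|x_{t+1}-\theta z_t\|^2)$, whatever the policy. So, given $\mathcal F$, the vector $V$ is Gaussian with some mean $\hat V$ and with precision
$$\Gamma=\lambda I+h^2G_{N+1}.$$
The function $q$ is an $\mathcal F$-measurable quadratic polynomial. Its quadratic part is $H_X(D)=\operatorname{tr}(\Psi_0K'(D)XK'(D)^\top)$. Therefore
$$\bar q:=\mathbb E[q(V)\mid\mathcal F]=q(\hat V)+\operatorname{tr}_{\mathcal L}(H_X\Gamma^{-1}). \tag{10}$$

We next show that restricting to $\mathcal G$ loses little. Conditionally on $\mathcal F$, write $q(V)=\|a+M\xi\|^2$ with $\xi$ standard Gaussian. Its variance is $4\|M^\top a\|^2+2\|M^\top M\|^2\le2\bar q^2$. With $p=\mathbb P(\mathcal G^c\mid\mathcal F)$, the Cauchy–Schwarz inequality gives
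$$\mathbb E[q(V)\mathbb 1_{\mathcal G}\mid\mathcal F]\ge\bar q\,\big(1-\sqrt{3p}\big)_+ .$$
Here $p\to0$ in probability, and $\mathcal H\in\mathcal F$. By Fatou's lemma, any bound $\bar q\ge v-o_{\mathbb P}(1)$ with constant $v$ implies $L\ge v$.

In case (b), (8) gives $H_X\to(1-\beta)H_{\theta_0}$ and $\Gamma\to\lambda I+\mathcal I_{\theta_0}$. Dropping $q(\hat V)\ge0$ from (10) proves (b).

**Step Four: the first cost bounds the information.** Consider case (a), where $Nh^2=\sqrt N$ and $h^2=1/\sqrt N$. Since $\mathbb E\|\hat V\|^2\le\mathbb E\|V\|^2$, we may work on $\mathcal H\cap\{\|\hat V\|\le\log N\}$. Put $\hat\theta=\theta_0+h\hat V$ and
$$S=\frac1{\sqrt N}\sum_{t\le N}(u_t-K_{\hat\theta}x_t)(u_t-K_{\hat\theta}x_t)^\top .$$
Then $\operatorname{tr}(\Psi_{\hat\theta}S)=g(\hat V)$.

For $D\in\mathcal U_{\hat\theta}$ we have $Dz_t=D_B(u_t-K_{\hat\theta}x_t)$ and $\|D\|^2\le C\|D_B\|^2$. With $S'=S+C\lambda I$, this gives
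$$\lambda\|D\|^2\le\Gamma(D)=\lambda\|D\|^2+\operatorname{tr}(D_BSD_B^\top)\le J_{S'}(D)\qquad(D\in\mathcal U_{\hat\theta}).$$
Recall that $\langle y,\Gamma^{-1}y\rangle=\sup_D\{2\langle y,D\rangle-\Gamma(D)\}$. Restrict the supremum to $\mathcal U_{\hat\theta}$, and write $H_X$ as a sum of positive rank-one forms. We obtain
$$\operatorname{tr}_{\mathcal L}(H_X\Gamma^{-1})\ge\operatorname{tr}_{\mathcal U_{\hat\theta}}(H_XJ_{S'}^{-1})=\operatorname{tr}_{\mathcal U_{\hat\theta}}(H_{\hat\theta}J_{S'}^{-1})-o_{\mathbb P}(1).$$
The equality holds because $H_X-H_{\hat\theta}\to0$ in probability and $J_{S'}\succeq\lambda I$ on $\mathcal U_{\hat\theta}$. Together with (9) and (10), this yields
$$\kappa(\hat\theta)\le\Phi_{\hat\theta}(S')\le(1+o(1))\,\bar q+C\lambda+o_{\mathbb P}(1).$$
By Lemma 1(b), $\kappa(\hat\theta)\to\kappa(\theta_0)$. Step Three now proves (a). ∎

### A.2 Proof of Theorem 1

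Take $N=n-\lceil\sqrt n\rceil$ and $h=N^{-1/4}$.

For (b), suppose that the supremum is at most $\kappa(\theta_0)-\varepsilon$ along a subsequence. Let
$$\mathcal G=\{\|\theta-\theta_0\|\le r_nn^{-1/4},\ \|V\|\le\log N\},$$
so that $\mathbb P(\mathcal G)\to1$. Along the subsequence, Lemma 2 gives
$$\mathbb E[\Delta_{1:N}\mathbb 1_{\mathcal G}]\le(\kappa(\theta_0)-\varepsilon+o(1))\sqrt N. \tag{11}$$
This contradicts Lemma 3(a) when $\lambda$ is small.

Suppose that (a) fails. Then there are $\varepsilon>0$, $n_0$ and a compact set $\mathcal E$ of regular systems, of positive measure, such that $\mathcal R^\pi_\theta(n)\le(\kappa(\theta)-\varepsilon)\sqrt n$ for all $\theta\in\mathcal E$ and $n\ge n_0$. Choose a Lebesgue density point $\theta_0\in\mathcal E$, and let $\mathcal G=\{\theta\in\mathcal E,\ \|V\|\le\log N\}$. Again $\mathbb P(\mathcal G)\to1$. Lemma 2 and the continuity of $\kappa$ give (11), and hence the same contradiction. ∎

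### A.3 Proof of Theorem 2

Suppose that the theorem fails. Then there are $\varepsilon>0$, $n_0$ and a compact set $\mathcal E$ of identifiable systems, of positive measure, such that $\mathcal R_\theta^\pi(n)\le(\gamma(\theta)-\varepsilon)\log n$ for all $\theta\in\mathcal E$ and $n\ge n_0$.

Fix $\beta\in(0,1)$. Put $N_0=n-\lceil\sqrt n\rceil$ and $N_{i+1}=\lfloor\beta N_i\rfloor$. The number of indices with $N_i\ge\log^2n$ is $(1+o(1))\log n/\log(1/\beta)$. For each of them define
$$f_i(\theta)=\mathbb 1_{\mathcal E}(\theta)\ \mathbb E_\theta\sum_{N_{i+1}<t\le N_i}\Delta_t .$$
Let $i=i(n)$ minimise $\int f_i$. By Lemma 2,
$$\limsup_{n\to\infty}\int f_i\le\log(1/\beta)\int_{\mathcal E}(\gamma-\varepsilon).$$

Now take $N=N_i$ and $h=N^{-1/2}$. Translation invariance of Lebesgue measure gives
$$\int f_i\ge\int_{\mathcal E}\mathbb E\big[f_i(\theta_0+hV)\,\mathbb 1\{\|V\|\le\log N\}\big]\,d\theta_0 .$$
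On $\mathcal E$ we have $\mathbb E_\theta\Delta_{1:N}\le C\log n=o(N)$. So Lemma 3(b) applies at each density point $\theta_0$ of $\mathcal E$, with $\mathcal G=\{\theta\in\mathcal E,\ \|V\|\le\log N\}$. Applying Fatou's lemma and then letting $\lambda\downarrow0$ gives
$$\liminf_{n\to\infty}\int f_i\ge(1-\beta)\int_{\mathcal E}\gamma .$$
For $\beta$ close to $1$, the two bounds are incompatible. ∎

### A.4 Proof of Theorem 3

Let $\omega_t=2+\max_{r\le t}(\|w_r\|+\|\zeta_r\|)$.

**Lemma 4 (Stability).** If round $t$ belongs to a run that began in round $s_0$, then
$$\|z_t\|\le\omega_t^C\big(1+e^{-(t-s_0)/(C\omega_t)}\|x_{s_0}\|\big).$$
Consequently $\|z_t\|\le t\,\omega_t^C$ in every round, both for the base policy and for Algorithm 1.

An event is *very likely at scale $t$* if its complement has probability $O(t^{-k})$ for every $k$. For instance, $\omega_{t^3}\le\log t$ is very likely. We write $a\lesssim b$ for $a\le C(\log t)^Cb$, where $t$ is the current scale.

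By Lemma 4 and Cauchy–Schwarz, the gaps accumulated up to round $t^3$ outside a very likely event have expectation $O(t^{-2})$. We discard such contributions without further comment.

**Lemma 5 (Base policy).** Under the base policy, the following are very likely at scale $t$.

(a) We have $\|z_r\|\lesssim1$ for $r\in[t/4,t]$. In each greedy block meeting this interval, the guard does not fire and the gain satisfies $\|\hat K-K\|\lesssim t^{-1/4}$.

(b) We have $\|\hat\theta_t-\theta\|\lesssim t^{-1/4}$.

(c) If $\theta_0$ is identifiable, then $\lambda_{\min}(G_t)\ge\sqrt t$.

**Lemma 6 (Cost of a greedy block).** Suppose $(K_{\theta+D},0)$ is played for $\ell\le s^2$ rounds from round $s$. Condition on a past with $\theta+D\in\Theta_1$ and $\|x_s\|+\omega_{s-1}\lesssim1$. Then the expected sum of gaps in the block is at most
$$\ell\big(H_\theta(D)+C\|D\|^3\big)+C\|D\|^2\|x_s\|^2+Cs^{-2}.$$

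**Identifiable systems.** We first analyse the base policy. Fix a large block start $s$, and apply Lemma 5 at all scales in $[s^{1/4}/2,s]$. It is very likely that every round $r\in[s^{1/4},s]$ is played greedily, with $\|z_r\|\lesssim1$ and $\Delta_r\lesssim r^{-1/2}$. For earlier rounds, Lemma 4 gives $\Delta_r\lesssim r^2$. Thus $\Delta_{1:s}\lesssim s^{3/4}$.

Lemma 7(b) and Lemma 9(a) now show that it is very likely that
$$(1-\epsilon)s\,\mathcal I_\theta\preceq G_s\preceq(1+\epsilon)s\,\mathcal I_\theta,\qquad \epsilon\lesssim s^{-1/8},\qquad\|\hat\theta_s-\theta\|^2\lesssim 1/s .$$
By Lemma 9(b), the expectation of $H_\theta(\hat\theta_s-\theta)$ on this event is at most $(1+C\epsilon)\gamma(\theta)/s$.

The block starting at $s=k^2$ has length $2k+1$. By Lemma 6, its expected sum of gaps is at most $2\gamma(\theta)/k+\tilde O(k^{-5/4})$. Summing over $k\le\sqrt n$ gives $\gamma(\theta)\log n+O(1)$.

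By Lemma 5(b), it is very likely at scale $n$ that $\tilde\theta\in\Theta_1$. In that case $\tilde\theta$ is identifiable, and Algorithm 1 coincides with the base policy. Lemma 2 now proves (b), and therefore also (a) at identifiable systems.

**Other regular systems.** We work at scale $n$. Lemma 5(a), applied at each scale $t<n_1$, bounds the expected gaps in step 1 by $\tilde O(n^{2/5})$. Condition on a past with
$$\|\tilde\theta-\theta\|\lesssim n^{-1/10}=\delta^2,\qquad\|x_{n_1}\|+\omega_{n_1-1}\lesssim1 .$$
Such a past is very likely. By regularity, $\mathcal U_{\tilde\theta}\ne\{0\}$, so the algorithm probes. Since $\operatorname{tr}(R\tilde S)\le\Phi_{\tilde\theta}(\tilde S)\le C$, we have $\delta I\preceq\tilde S\preceq CI$.

*Probing cost.* Put $\Xi=\sqrt n\,\tilde S/n_2$. By (7), the guard very likely does not fire. Without the guard,
$$u_t-Kx_t=(K_{\tilde\theta}-K)x_t+\Xi^{1/2}\zeta_t,$$
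where $\zeta_t$ is independent of $x_t$. The expected sum of gaps in step 3 is therefore at most
$$\sqrt n\operatorname{tr}(\Psi\tilde S)+\tilde O(n_2n^{-1/5})\le\sqrt n\operatorname{tr}(\Psi_{\tilde\theta}\tilde S)+\tilde O(n^{2/5}). \tag{12}$$

*Information.* Without the guard, $y_t=(x_t,\zeta_t)$ satisfies
$$y_{t+1}=\begin{pmatrix}A+BK_{\tilde\theta}&B\Xi^{1/2}\\0&0\end{pmatrix}y_t+\begin{pmatrix}w_t\\\zeta_{t+1}\end{pmatrix}.$$
This system is uniformly stable, and its stationary covariance satisfies $\bar\Sigma\succeq I$. Also $Dz_t=\bar Dy_t$, where $\bar D=[T_{\tilde\theta}(D)\ \ D_B\Xi^{1/2}]$.

Let $G$ be the design form of the probing block, and let $\bar G(D)=n_2\operatorname{tr}(\bar D\bar\Sigma\bar D^\top)$. By Lemma 7(a), it is very likely that $(1-\epsilon)\bar G\preceq G\preceq(1+\epsilon)\bar G$ with $\epsilon\lesssim n_2^{-1/2}$. Moreover,
$$\bar G(D)\ge n_2\|T_{\tilde\theta}(D)\|^2+\sqrt n\,J_{\tilde S}(D).$$

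Write $D=D_1+D_2$ with $D_1\in\mathcal U_{\tilde\theta}$ and $D_2\perp\mathcal U_{\tilde\theta}$. The rank of $T_{\theta'}$ is constant on $\Theta_1$, so $\|T_{\tilde\theta}(D)\|\ge c\|D_2\|$. Also $J_{\tilde S}(D)\ge(1-\delta)J_{\tilde S}(D_1)-C\delta^{-1}\|D_2\|^2$, while $n_2/\sqrt n\ge\delta^{-2}$. For large $n$ we conclude that
$$\bar G(D)/\sqrt n\ \ge\ (1-\delta)J_{\tilde S}(D_1)+c\,\delta^{-2}\|D_2\|^2 .$$
Since $J_{\tilde S}(D_1)\ge c\delta\|D_1\|^2$, this implies $\lambda_{\min}(\bar G)\ge cn^{9/20}$. Inverting the block-diagonal lower bound, and using $\|H_\theta-H_{\tilde\theta}\|\lesssim\delta^2$, gives
$$\sqrt n\operatorname{tr}_{\mathcal L}(H_\theta\bar G^{-1})\le\operatorname{tr}_{\mathcal U_{\tilde\theta}}\big(H_{\tilde\theta}J_{\tilde S}^{-1}\big)+\tilde O(\delta). \tag{13}$$

*Commitment cost.* By Lemma 9(a), it is very likely that $\|\bar\theta-\theta\|^2\lesssim n^{-9/20}$, and hence $n\|\bar\theta-\theta\|^3\lesssim n^{13/40}$. Lemmas 6 and 9(b) bound the expected sum of gaps in step 4 by
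$$(1+C\epsilon)\,n\operatorname{tr}_{\mathcal L}(H_\theta\bar G^{-1})+\tilde O(n^{13/40}). \tag{14}$$

By (12)–(14), steps 3 and 4 together cost at most
$$\sqrt n\,\Phi_{\tilde\theta}(\tilde S)+\tilde O(n^{9/20})\le\sqrt n\,\kappa(\tilde\theta)+\tilde O(n^{9/20}).$$
The function $\kappa$ is uniformly continuous on $\Theta_1$, so (a) follows from Lemma 2. In the unstructured case, (4) shows that $\kappa$ is Lipschitz on $\Theta_1$. This gives the stated remainder. ∎

## B Proofs of Several Lemmas

### B.1 Proof of Lemma 1

(a) We include this calculation, which is due to Simchowitz and Foster (2020), for completeness. Differentiate (1) and the identity $RK+B^\top PF=0$ in direction $D$. With $T=T_\theta(D)$, this gives
$$P'=F^\top P'F+T^\top PF+F^\top PT,\qquad K'=-\Psi^{-1}\big(D_B^\top PF+B^\top PT+B^\top P'F\big). \tag{15}$$
If $T=0$, then $P'=0$ because $F$ is stable. Hence $K'=-\Psi^{-1}D_B^\top PF$. Substitute this into $H_\theta$ and use $F\Sigma F^\top=\Sigma-I$.

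(b) The regular set is open by definition. On each connected component of $\Theta$, the analytic map $T_\theta$ has its maximal rank outside the zero set of a minor that is not identically zero. This zero set is null, and all points outside it are regular.

Near a regular point, the orthogonal projection onto $\mathcal U_\theta$ is continuous. So $\Phi_\theta(S)$ is jointly continuous in $\theta$ and $S\succ0$. Any $S$ with $\Phi_\theta(S)\le\Phi_\theta(I)$ satisfies $S\preceq CI$. For $\delta\le1$, the minimum of $\Phi_\theta$ over $\delta I\preceq S\preceq(C+1)I$ is continuous in $\theta$. By (6), it is within $\delta\operatorname{tr}\Psi$ of $\kappa(\theta)$. Hence $\kappa$ is a locally uniform limit of continuous functions. ∎

### B.2 Proof of Lemma 2

We may assume that the regret is finite. Let $c_t$ be the expected cost of round $t$, and let $v_t=\mathbb E\|x_t\|_P^2$. By (2),
$$c_t=\operatorname{tr}P+\mathbb E\Delta_t+v_t-v_{t+1}.$$
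Summing over $t$ and using $v_1=0$ proves the first claim.

For the second, choose $\nu\in(0,1)$ with $Q\succeq\nu P$, so that $c_t\ge\nu v_t$. Put $a_t=1-(1-\nu)^{n-t}$. Then $a_n=0$ and $a_t+\nu(1-a_t)=a_{t-1}$. Therefore
$$c_t\ge a_tc_t+(1-a_t)\nu v_t=a_t(\operatorname{tr}P+\mathbb E\Delta_t)+a_{t-1}v_t-a_tv_{t+1}.$$
Summing gives $\mathcal R_\theta^\pi(n)\ge\sum_ta_t\mathbb E\Delta_t-\operatorname{tr}P/\nu$. Finally, $a_t\ge1-(1-\nu)^{\sqrt n}$ for $t\le N$. ∎

### B.3 Proof of Lemma 4

Write $\omega=\omega_t$. By density, some listed gain $K^j$ satisfies (7). Consider a level that uses this gain and begins in round $s$. Every state it produces up to round $t$ obeys
$$\|x_r\|\le C_1e^{-(r-s)/C_1}\|x_s\|+C_2\omega .$$
So (5) does not end this level if its index satisfies $k\ge C_1$ and $k!\ge C_2\omega$.

Let $k_1$ be the least integer with these two properties. The gain $K^j$ recurs every $2^j$ levels, so no level above $k_*=k_1+2^j$ is reached by round $t$. Minimality gives $(k_1-1)!\le C\omega$. Hence $k_*\le C\omega$ and $k_*!\le\omega^C$.

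The gain at level $k$ has norm at most $k$. If this level begins in round $s$ and contains round $r-1$, then
$$\|x_r\|\le Ck\|x_{r-1}\|+C\omega\le C_3k^2\big(e^{-(r-s)/k_*}\|x_s\|+\omega^C\big),$$
where $C_3\ge1$. Chaining this bound through the levels gives
$$\|x_t\|\le C_3^{k_*}(k_*!)^2\big(e^{-(t-s_0)/k_*}\|x_{s_0}\|+k_*\omega^C\big).$$
Since $C_3^{k_*}\le e^{C_3}k_*!$ and $\|u_t\|\le k_*\|x_t\|+\omega$, the first claim follows.

Outside runs, the guard ensures $\|z_t\|\le t$. A run starts either in round $1$ or just after such a round, so $\|x_{s_0}\|\le Ct+\omega$. This proves the second claim. ∎

### B.4 Proof of Lemma 5

Let $t$ be large. We work on the very likely event that $\omega_{2t}\le\log t$ and the conclusion of Lemma 9(a) holds.

(a) Consider the blocks starting in $[t/8,t]$. Each has length at least $c\sqrt t$ and, by Lemma 4, starts with $\|x\|\lesssim t$. In a greedy one, $\|\hat\theta_s-\theta\|\lesssim t^{-1/4}$, which gives the bound on the gain.

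By (7), the unguarded trajectory in a greedy block has $\|z\|\lesssim1$ after $\log^2t$ rounds. The guard can therefore fire only before then. So each block either is played greedily throughout, or ends inside a run that has lasted at least $c\sqrt t$ rounds. In both cases, by (7) or Lemma 4, the next block starts with $\|x\|\lesssim1$. This bound is the same for all the blocks.

After the first of these blocks, the guard therefore never fires. Every later stabiliser round lies in a run that either began with $\|x\|\lesssim1$ or has already lasted $c\sqrt t$ rounds. Hence $\|z\|\lesssim1$ in all the blocks except the first. Those blocks cover $[t/4,t]$.

*Excitation.* Split the rounds of $[t/2,t)$ into forced and greedy rounds. The type of round $r$ is determined by $z_1,\dots,z_{r-1}$, so it is known before $w_{r-1}$ is drawn. Let $\mathcal T$ be the rounds of one type, and suppose $|\mathcal T|\ge t/5$. By Lemma 8, it is very likely that
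$$\sum_{r\in\mathcal T}x_rx_r^\top\succeq ctI. \tag{16}$$

Suppose $\mathcal T$ consists of the forced rounds, and let $v=(a,b)\in\mathbb R^{d+m}$ be a unit vector. Given $x_r$ and the past, $\langle v,z_r\rangle$ is Gaussian with variance $\|b\|^2$. For $\|b\|\ge t^{-1/10}$, Lemma 8 gives $\sum_{\mathcal T}\langle v,z_r\rangle^2\ge ct^{4/5}$. For smaller $b$, (16) and $\|u_r\|\lesssim1$ show that the sum is at least $ct-\tilde O(t^{4/5})$. Thus $\lambda_{\min}(G_t)\ge ct^{4/5}$.

Suppose instead that $\mathcal T$ consists of the greedy rounds and that $\theta_0$ is identifiable. Then $Dz_r=T_\theta(D)x_r+D_B(\hat K-K)x_r$. By (16) and (a),
$$G_t(D)\ge ct\|T_\theta(D)\|^2-\tilde O(\sqrt t)\|D\|^2\ge c't\|D\|^2 .$$

(b) If a greedy block starts in $[t/4,t]$, then $\lambda_{\min}(G_t)\ge\sqrt t/2$. Otherwise all rounds in $[t/2,t)$ are forced, and $\lambda_{\min}(G_t)\ge ct^{4/5}$. In either case Lemma 9(a) gives the claim.

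(c) One of the two types has at least $t/5$ rounds, so one of the two excitation bounds applies. ∎

### B.5 Proof of Lemma 6

By (7), the guard very likely does not fire, so it suffices to consider the unguarded trajectory. Put $\hat F=A+BK_{\theta+D}$. Its stationary covariance is $\hat\Sigma=\Sigma+O(\|D\|)$, and
$$\mathbb E[x_rx_r^\top]\preceq\hat\Sigma+C\rho^{2(r-s)}\|x_s\|^2I .$$
Also $u_r-Kx_r=(K'(D)+O(\|D\|^2))x_r$. Hence
$$\mathbb E\Delta_r\le H_\theta(D)+C\|D\|^3+C\rho^{2(r-s)}\|D\|^2\|x_s\|^2 .$$
Summing over the block completes the proof. ∎

## C Supporting Lemmas

**Lemma 7 (Empirical covariance).** (a) Let $y_{r+1}=\bar Fy_r+e_r+\xi_r$, where the $\xi_r$ are independent standard Gaussian vectors, $y_1$ and the $e_r$ are arbitrary, and $\|\bar F^i\|\le C\rho^i$. Put $\bar\Sigma=\sum_{i\ge0}\bar F^i(\bar F^i)^\top$ and $b=\|y_1\|^2+\sum_{r<N}\|e_r\|^2$. It is very likely at scale $N$ that
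$$\Big\|\sum_{r\le N}y_ry_r^\top-N\bar\Sigma\Big\|\le C\big(\sqrt N\log N+\sqrt{Nb}+b\big).$$

(b) Under any policy, the same bound with $b=\Delta_{1:N}$ holds for $\|\sum_{t\le N}x_tx_t^\top-N\Sigma\|$ and for $\|G_{N+1}-N\mathcal I_\theta\|$.

*Proof.* Let $y_r^\circ$ solve the recursion with $y_1=0$ and $e_r=0$. Young's convolution inequality gives $\sum_r\|y_r-y_r^\circ\|^2\le Cb$. It also shows that each entry of $\sum_ry_r^\circ y_r^{\circ\top}$ is a form $\xi^\top M\xi$ in the noise, with $\|M\|_{\rm op}\le C$ and $\|M\|^2\le CN$. The mean of this matrix is $N\bar\Sigma+O(1)$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P\big(|\xi^\top M\xi-\operatorname{tr}M|>a\big)\le2\exp\big(-c\min\{a^2/\|M\|^2,\ a/\|M\|_{\rm op}\}\big).$$
Take $a=\sqrt N\log N$, and bound the cross terms by Cauchy–Schwarz. This proves (a).

For (b), apply (a) with $\bar F=F$ and $e_t=B(u_t-Kx_t)$. Then use $Dz_t=T_\theta(D)x_t+D_B(u_t-Kx_t)$ and Cauchy–Schwarz once more. ∎

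**Lemma 8 (Excitation).** Let $y_1,\dots,y_t$ be adapted vectors and $\mathcal T\subset\{1,\dots,t\}$ a predictable set. Let $\mathcal V$ be a set of unit vectors and $\sigma\in[1/t,1]$. Suppose that, for $r\in\mathcal T$ and $v\in\mathcal V$, the variable $\langle v,y_r\rangle$ is conditionally Gaussian with variance at least $\sigma^2$. Then the following is very likely at scale $t$: if $|\mathcal T|\ge t/5$ and $\|y_r\|\le t$ on $\mathcal T$, then
$$\sum_{r\in\mathcal T}\langle v,y_r\rangle^2\ge\sigma^2t/320\qquad\text{for all }v\in\mathcal V.$$

*Proof.* Fix $v\in\mathcal V$. For $r\in\mathcal T$, the event $|\langle v,y_r\rangle|\ge\sigma/2$ has conditional probability at least $1/2$. By Azuma's inequality, it occurs at least $|\mathcal T|/2-t/20$ times, except with probability $e^{-ct}$. Take a union bound over a $\sigma/(4t)$-net of $\mathcal V$, whose size is polynomial in $t$. Every $v\in\mathcal V$ then has $|\langle v,y_r\rangle|\ge\sigma/4$ in at least $t/20$ rounds of $\mathcal T$. ∎

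**Lemma 9 (Least squares).** Under the base policy or Algorithm 1, let $\hat\theta$ and $G$ be the least squares estimate and design form for a deterministic interval of rounds within $[1,t]$. Condition on a past before this interval in which $\omega\lesssim1$.

(a) It is very likely at scale $t$ that $\lambda_{\min}(G)\ge1$ implies $\|\hat\theta-\theta\|^2\lesssim1/\lambda_{\min}(G)$. This holds simultaneously for all right endpoints of the interval.

(b) Let $\bar G\succeq I$ be determined by the past, and let $\epsilon\in[1/t,1/2]$. Suppose that $(1-\epsilon)\bar G\preceq G\preceq(1+\epsilon)\bar G$ on a very likely event $\mathcal A$. Then, for large $t$ and any form $H\succeq0$,
$$\mathbb E\big[H(\hat\theta-\theta)\mathbb 1_{\mathcal A}\big]\le(1+C\epsilon)\operatorname{tr}_{\mathcal L}(H\bar G^{-1}).$$

*Proof.* Define $M\in\mathcal L$ by $\langle M,D\rangle=\sum_r\langle w_r,Dz_r\rangle$. When $G$ is invertible, $\hat\theta-\theta=G^{-1}M$.

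(a) Regard each transition as $d$ scalar observations with predictable features and standard Gaussian noise. Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) states that, with probability at least $1-\eta$ and for all right endpoints,
$$\|M\|^2_{(I+G)^{-1}}\le\log\det(I+G)+2\log(1/\eta).$$
Take $\eta=e^{-\log^2t}$ and bound the determinant using Lemma 4. The claim follows because $G^{-1}\preceq2(I+G)^{-1}$ when $G\succeq I$.

(b) Put $Y=\bar G^{-1/2}M$. Martingale orthogonality gives $\mathbb E[MM^\top]=\mathbb EG$. By Lemma 4 and Cauchy–Schwarz, $\mathbb EG\preceq(1+2\epsilon)\bar G$ for large $t$. Thus $\mathbb E[YY^\top]\preceq(1+2\epsilon)I$.

On $\mathcal A$ we have $\hat\theta-\theta=\bar G^{-1/2}(I+E)Y$ with $\|E\|_{\rm op}\le2\epsilon$. By Minkowski's inequality,
$$\Big(\mathbb E\big[H(\hat\theta-\theta)\mathbb 1_{\mathcal A}\big]\Big)^{1/2}\le\sqrt{1+2\epsilon}\ \big(1+2\epsilon\sqrt{\dim\mathcal L}\big)\,\|H^{1/2}\bar G^{-1/2}\| .$$
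Squaring proves the claim. ∎
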